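# When Can the Tree-Search Values Be Discarded in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to learn with tree search is to let a depth-$h$ search choose the actions, discard the values it computed, and train the value function on the resulting returns. Efroni, Dalal, Scherrer and Mannor (2019) showed that this naive scheme need not contract. They recommended bootstrapping from the search values instead, and left open whether the naive scheme converges. We settle this question for every mixture of multi-step returns and every constant step size $\alpha$. For each $h\ge2$, the naive scheme converges on all discounted MDPs if and only if its return is a $\lambda$-return and $\alpha\ge\lambda$. Every other choice, including every $m$-step return with $2\le m<\infty$, can be caught in a stable cycle of suboptimal policies, even with exact search and exact tabular updates. In the convergent case we give a rate and an error-propagation bound. Lastly, we show that the recommended remedy is not always the safer option: with a step size below one, it can cycle where the naive scheme converges.

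## 1 Introduction

Policy Iteration (PI) with 1-step greedy improvement is tolerant of the way its policies are evaluated. It converges with $m$-step returns (Puterman and Shin 1978), with $\lambda$-returns (Bertsekas and Ioffe 1996), and with arbitrary averages of multi-step returns (Thiery and Scherrer 2010). The choice of return is therefore usually treated as a matter of efficiency.

Many successful systems replace the greedy step by a deeper search (Baxter, Tridgell and Weaver 1999; Silver et al. 2017). Efroni et al. (2019) asked how such a search should be combined with partial evaluation. They studied two naive algorithms, NC-$hm$-PI and NC-$h\lambda$-PI (NC for non-contracting), which evaluate the search policy by an $m$-step return or a $\lambda$-return bootstrapped from the stored value function. One iteration of either can increase the error, whereas bootstrapping from the search values gives a $\gamma^h$ convergence rate. Yet the naive algorithm they tested converged in their noiseless experiments. They left open whether non-contraction ever leads to non-convergence.

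We show that the two naive algorithms have opposite answers. NC-$h\lambda$-PI converges on every MDP, for every $h$ and $\lambda$. For large enough $\lambda$ it even attains the $\gamma^h$ rate. NC-$hm$-PI can cycle forever for all $h,m\ge2$, with an almost maximal loss. Both facts are instances of one classification: the naive scheme is safe exactly when the rollout length is memoryless and the step size is at least $\lambda$.

The positive direction rests on a new invariant, which is preserved because the Bellman operator is convex. For the negative direction, we turn any violation of the condition into a permanent horizon effect (Berliner 1973). The agent keeps paying to push a perceived loss beyond its search depth, and its own updates keep that perception alive. The same effect can defeat the search-value backup once a step size is introduced.

## 2 Preliminaries

We consider finite Markov Decision Processes (MDPs) with state space $\mathcal S$, state-dependent action sets, kernel $P$, rewards $r(s,a)\in[R_{\min},R_{\max}]$ and discount $\gamma\in(0,1)$. Write

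$$T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v,$$

with fixed points $v^\pi$ and $v^*$. Inequalities hold component-wise, scalars stand for constant vectors, $\|\cdot\|$ is the max norm, and $|f|_+=\max\{0,\max_sf(s)\}$. Each $T^j$ is monotone and satisfies $T^j(v+c)=T^jv+\gamma^jc$. It is also convex, being a component-wise maximum of affine maps.

A *return* is a probability distribution $w$ on $\{1,2,\dots,\infty\}$. With $(T^\pi)^\infty v=v^\pi$ and $\gamma^\infty=0$, define

$$T_w^\pi v=\sum_m w_m(T^\pi)^mv,\qquad \beta=\sum_mw_m\gamma^m,\qquad W_n=\sum_{m>n}w_m .$$

The map $T_w^\pi$ is affine and fixes $v^\pi$. Its linear part is nonnegative, with row sums $\beta\le\gamma$.

The $m$-step return has $w_m=1$. The $\lambda$-return, for $\lambda\in[0,1]$, has $W_n=\lambda^n$. Thus $w$ is a $\lambda$-return if and only if it is memoryless:

$$W_{n+1}=W_1W_n\quad\text{for all }n\ge1. \tag{1}$$

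In that case we write $T_\lambda^\pi$ for $T_w^\pi$. Then $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$, and $g=T^\pi_\lambda v$ satisfies

$$g=T^\pi\big((1-\lambda)v+\lambda g\big). \tag{2}$$

## 3 The $h$-Greedy Policy and the Naive Backup

A depth-$h$ search with leaf values $v$ gives action $a$ at state $s$ the *score*

$$r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,T^{h-1}v(s').$$

A policy is *$h$-greedy*, written $\pi\in\mathcal G_h(v)$, if it maximizes the score at every state. Equivalently, $T^\pi T^{h-1}v=T^hv$ (Efroni et al. 2018a).

> **Algorithm 1: Naive backup**
>
> **Initialize:** depth $h$, return $w$, step size $\alpha\in(0,1]$, value $v_0$
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad\pi_k\leftarrow$ any policy in $\mathcal G_h(v_k)$
>
> $\quad v_{k+1}\leftarrow(1-\alpha)v_k+\alpha T_w^{\pi_k}v_k$

For $\alpha=1$, the $m$-step return gives NC-$hm$-PI and the $\lambda$-return gives NC-$h\lambda$-PI.

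**Definition 1.** A *stable suboptimal cycle* is a periodic run $(v_k,\pi_k)$ in which no $\pi_k$ is optimal and each $\pi_k$ is the only $h$-greedy policy for $v_k$.

**Remark 1.** Such a run does not converge to $v^*$, and it is robust. There is a radius on which, around each $v_k$, the scores still single out $\pi_k$ with a positive margin. With $\pi_k$ fixed the update is a contraction, so it maps each ball strictly inside the next. Hence the cycle attracts an open set of initial values. Its policy sequence also survives small changes of the MDP and small persistent errors in search and evaluation.

We can now state the main result.

**Theorem 1.** *Fix $h\ge2$, a return $w$ and $\alpha\in(0,1]$.*

1. *If $w$ is a $\lambda$-return and $\alpha\ge\lambda$, then Algorithm 1 converges to $v^*$ on every MDP, from every $v_0$ and under any tie-breaking.*
2. *Otherwise, for every $\gamma$ close enough to $1$, there is a $\gamma$-discounted MDP on which Algorithm 1 has a stable suboptimal cycle.*

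The two parts follow from the quantitative Theorems 3 and 5.

## 4 $(h,\lambda)$-Consistency

Efroni et al. (2019) base their analysis on $h$-greedy consistency, which for an $h$-greedy policy reads $T^hv\ge T^{h-1}v$. The naive backup calls for a condition that depends on the return as well as on the search.

**Definition 2.** The *defect* of $v$ is

$$D(v)=T^{h-1}v-(1-\lambda)v-\lambda T^hv .$$

We call $v$ *$(h,\lambda)$-consistent* if $D(v)\le0$.

For $\lambda=1$ this is $h$-greedy consistency. Note that $D(v^*)=0$, and that $D$ is Lipschitz with constant $K=\gamma^{h-1}+1-\lambda+\lambda\gamma^h\le2$.

**Lemma 2.** *Let $T^\pi T^{h-1}v\ge T^hv-\delta$ for a scalar $\delta\ge0$, and let $g=T^\pi_\lambda v$. Then*

$$T^hv-g\le\frac{\gamma|D(v)|_++\delta}{1-\gamma\lambda}. \tag{3}$$

*If moreover $\alpha\in(0,1]$, $\alpha\ge\lambda$ and $v'=(1-\alpha)v+\alpha g$, then*

$$D(v')\le(1-\alpha)D(v)+\alpha(1-\lambda)(T^hv-g). \tag{4}$$

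*Proof.* By (2),

$$T^hv-g\le\delta+\gamma P^\pi\big(T^{h-1}v-(1-\lambda)v-\lambda g\big)=\delta+\gamma P^\pi\big(D(v)+\lambda(T^hv-g)\big).$$

Maximizing over states and rearranging gives (3).

For (4), observe that

$$(1-\lambda)v+\lambda g=\Big(1-\frac\lambda\alpha\Big)v+\frac\lambda\alpha v'.$$

The right side is a convex combination because $\alpha\ge\lambda$. By (2), $g\le T((1-\lambda)v+\lambda g)$. Applying the monotone map $T^{h-1}$ and using the convexity of $T^h$, we get

$$\alpha T^{h-1}g\le(\alpha-\lambda)T^hv+\lambda T^hv'.$$

The convexity of $T^{h-1}$ then gives

$$T^{h-1}v'-\lambda T^hv'\le(1-\alpha)T^{h-1}v+(\alpha-\lambda)T^hv .$$

Subtract $(1-\lambda)v'=(1-\lambda)((1-\alpha)v+\alpha g)$ from both sides. Since $\alpha-\lambda=\alpha(1-\lambda)-(1-\alpha)\lambda$, the result is (4). ∎

Thus, under exact search, the naive $\lambda$-return of a consistent $v$ is at least the root value $T^hv$, although that value was never backed up. The next iterate is again consistent.

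## 5 The $h$-Greedy Policy Alone Suffices for $\lambda$-Returns

We allow errors in both stages, as well as varying step sizes:

$$T^{\pi_k}T^{h-1}v_k\ge T^hv_k-\delta_k,\qquad v_{k+1}=(1-\alpha_k)v_k+\alpha_k\big(T_\lambda^{\pi_k}v_k+\epsilon_k\big). \tag{5}$$

Here $\delta_k\ge0$ and $\epsilon_k\in\mathbb R^{\mathcal S}$. No consistency is assumed of $v_0$.

**Theorem 3.** *Let $h\ge1$ and $\lambda\in[0,1]$. Let $\alpha_k\in(0,1]$ satisfy $\alpha_k\ge\lambda$ and $\sum_k\alpha_k=\infty$. Suppose $\epsilon=\limsup\|\epsilon_k\|$ and $\delta=\limsup\delta_k$ are finite. Then*

$$\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|\le\frac1{1-\beta}\left[\frac{2\gamma^h\epsilon+\delta}{(1-\gamma)(1-\gamma^h)}+\frac{2\beta\epsilon}{1-\beta}\right], \tag{6}$$

*and $v_k\to v^*$ if $\epsilon=\delta=0$. If there are no errors and $\alpha_k\equiv\alpha$, then with $\rho=1-\alpha+\alpha\max\{\beta,\gamma^h\}$,*

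$$\|v_k-v^*\|\le\Big(\rho^k+\frac{2\alpha\gamma}{1-\gamma\lambda}\,k\rho^{k-1}\Big)\|v_0-v^*\|. \tag{7}$$

*Proof.* Let $g_k=T_\lambda^{\pi_k}v_k$ and define

$$d_k=|D(v_k)|_+,\qquad c_k=\frac{\gamma d_k+\delta_k}{1-\gamma\lambda},\qquad \underline e_k=|v^*-v_k|_+,\qquad \overline e_k=|v_k-v^*|_+ .$$

By (3), $v^*-g_k\le\gamma^h\underline e_k+c_k$. Since $T_\lambda^{\pi_k}v^*\le v^*$, we also have $g_k-v^*\le\beta\overline e_k$. Together with (4), these give

$$\begin{aligned}
d_{k+1}&\le(1-\alpha_k)d_k+\alpha_k\Big(\beta d_k+\tfrac{1-\lambda}{1-\gamma\lambda}\delta_k+K\|\epsilon_k\|\Big),\\
\underline e_{k+1}&\le(1-\alpha_k)\underline e_k+\alpha_k\big(\gamma^h\underline e_k+c_k+\|\epsilon_k\|\big),\\
\overline e_{k+1}&\le(1-\alpha_k)\overline e_k+\alpha_k\big(\beta\overline e_k+\|\epsilon_k\|\big).
\end{aligned}$$

In the error-free case with constant step size, let $E=\|v_0-v^*\|$. The first and third recursions give $d_k\le2\rho^kE$ and $\overline e_k\le\rho^kE$. Unrolling the second gives (7).

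In general, each recursion has the form $x_{k+1}\le(1-\alpha_k(1-\kappa))x_k+\alpha_kt_k$ with $\kappa<1$. As $\sum\alpha_k=\infty$, this implies $\limsup x_k\le\limsup t_k/(1-\kappa)$. Dropping the index to denote upper limits, and using $1-\beta=(1-\gamma)/(1-\gamma\lambda)$, we obtain

$$c\le\frac{\gamma K\epsilon+\delta}{1-\gamma},\qquad \underline e\le\frac{c+\epsilon}{1-\gamma^h},\qquad \overline e\le\frac{\epsilon}{1-\beta}.$$

This proves convergence when $\epsilon=\delta=0$. Next,

$$v^*-v^{\pi_k}=(v^*-g_k)+\big(T_\lambda^{\pi_k}v_k-T_\lambda^{\pi_k}v^{\pi_k}\big)\le\gamma^h\underline e_k+c_k+\beta\big(\overline e_k+\|v^*-v^{\pi_k}\|\big).$$

So the left side of (6) is at most $(\gamma^h\underline e+c+\beta\overline e)/(1-\beta)$. Substitute the bounds above and use

$$\gamma K+(1-\gamma)\gamma^h=2\gamma^h+\gamma(1-\lambda)(1-\gamma^h),\qquad \frac{\gamma(1-\lambda)}{1-\gamma}=\frac\beta{1-\beta}.$$

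This gives (6). ∎

Efroni et al. (2019, Theorem 3) showed that one iteration of NC-$h\lambda$-PI can multiply the error by $\beta+\gamma^h$. By (7), its long-run rate is the *maximum* of the two terms rather than their sum. That maximum equals $\gamma^h$ whenever $\lambda\ge(1-\gamma^{h-1})/(1-\gamma^h)$. Also, the first term in the brackets of (6) is their error bound for the search-value backup (their Theorem 4). When $\beta\le\min\{\gamma^h,1/2\}$, our bound is at most six times theirs.

**Remark 2.** For $\alpha=1$, the base $\rho$ in (7) cannot be reduced. A one-state MDP has rate exactly $\beta$. For $\gamma^h$, take a long chain $0,1,2,\dots$ whose state $0$ is absorbing with reward $1-\gamma$. Every other state may stay or step toward $0$, with reward zero. Start from $v_0=0$ and break ties toward staying. By induction $v_k$ vanishes beyond state $hk$, so the error is at least $\gamma^{hk+1}$.

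For $\lambda=0$ the step sizes may vanish, and we obtain a sampled algorithm (see the proof in Appendix A).

**Corollary 4.** *At step $k$, draw a state $s$ uniformly, play an $h$-greedy action, observe $r$ and $s'$, and add $a_k(r+\gamma v_k(s')-v_k(s))$ to $v_k(s)$. Suppose the $a_k\in(0,1]$ are deterministic, $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Then $v_k\to v^*$ almost surely, for every $h$.*

## 6 Every Other Naive Backup Can Cycle

We measure how far $(w,\alpha)$ is from the safe family by

$$\Gamma=\max\Big\{\gamma(W_1-\alpha),\ \sup_{n\ge1}\gamma^{n+1}\,|W_{n+1}-W_1W_n|\Big\}.$$

By (1), $\Gamma=0$ exactly when $w$ is a $\lambda$-return with $\lambda\le\alpha$. Otherwise $\Gamma$ is positive and nondecreasing in $\gamma$. The next result therefore implies the second part of Theorem 1.

**Theorem 5.** *If $h\ge2$ and $\gamma^h\Gamma>1-\gamma$, then Algorithm 1 has a stable suboptimal cycle on some $\gamma$-discounted MDP.*

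The idea is to keep a state $y$ permanently overvalued, in the sense that $v(y)>Tv(y)$. An agent $h-1$ steps before $y$ sees the drop behind $y$ if it advances now, but not if it first waits one step. It therefore pays to wait, replans, and waits forever. The loss this causes is invisible to the search. We route that loss through a ring of switches, and it recreates the overvaluation of $y$.

*Proof.* By assumption, $\gamma^h\Gamma_0>1-\gamma$ for a number $\Gamma_0$ of one of two forms.

- **Case A:** $\Gamma_0=\gamma(W_1-\alpha)$. Here we set $n=1$ and $\sigma=1$.
- **Case B:** $\Gamma_0=\sigma\gamma^{n+1}(W_{n+1}-W_1W_n)$ for some $n\ge1$ and $\sigma\in\{-1,1\}$.

**The MDP.** There are three parameters, chosen in this order: an integer $N\ge2$, a small $\theta>0$, and a real number $X$. Superscripts range over $\mathbb Z_N$.

| State | Action | Reward | Next state |
|---|---|---|---|
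| $\bot$ | only one | $0$ | $\bot$ |
| $x$ | wait | $(1-\gamma)X$ | $x$ |
| | leave | $0$ | $y_1$ |
| $z$ | $i\in\mathbb Z_N$ | $0$ | $p^i_n$ w.p. $1-\theta$; otherwise $q_1^l$ with $l\sim\nu_i$ |
| $p^i_j$, $2\le j\le n$ | next | $0$ | $p^i_{j-1}$ |
| | quit | $-\theta^2$ | $\bot$ |
| $p^i_1$ (switch) | good | $0$ | $\bot$ w.p. $1-\theta^3$; otherwise $q_1^{i-1}$ |
| | bad | $-1-\gamma X$ | $x$ |

The remaining states form single-action paths with zero rewards:

$$q_1^i\to\cdots\to q^i_{h-1}\to p_1^i,\qquad y_1\to\cdots\to y_{h-1}=:y .$$

In Case A, $y$ is the state $z$ itself. In Case B, $y$ has one action, which leads to $z$ with reward zero. The law $\nu_i$ is the point mass at $i-1$ if $\sigma=1$, and is uniform on $\mathbb Z_N\setminus\{i-1\}$ if $\sigma=-1$.

**Step 1: a prescribed run.** If $\sigma=1$, call *bad* the usual action and set $\phi=-1$. If $\sigma=-1$, call *good* the usual action and set $\phi=0$.

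Let $\pi_k$ play *wait* at $x$, action $k\bmod N$ at $z$, and *next* wherever it is available. Let it play the usual action at every switch except $p_1^k$, where it plays the other one. Each $\pi_k$ plays *bad* at some switch and has value $-1$ there. Playing *good* at all switches has value $0$. So no $\pi_k$ is optimal.

With the policies prescribed, each update is a contraction with factor $\kappa=1-\alpha+\alpha\beta$. Hence there is a unique $N$-periodic sequence satisfying $v_{k+1}=(1-\alpha)v_k+\alpha T_w^{\pi_k}v_k$. It has three properties.

1. We have $v_k(\bot)=0$ and $v_k(x)=X$, since both states are absorbing under every $\pi_k$.
2. Outside $x$, the values $v_k$ do not depend on $X$, lie in $[-1,0]$, and are continuous in $\theta\in[0,1]$. Indeed, every rollout starting with *bad* is worth $-1-\gamma X+\gamma X=-1$, and all other actions played outside $x$ have reward zero.
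3. Shifting all superscripts and $k$ by one preserves the recursion, and so preserves its unique periodic solution. Therefore $v_k(y_j)$, $v_k(z)$ and $Tv_k(y)$ do not depend on $k$, and we drop their index. Likewise, $v_k(p_1^i)=f_{k-i}$ for an $N$-periodic sequence $f$.

It remains to choose the parameters so that $\pi_k$ is the only $h$-greedy policy for $v_k$.

**Step 2: the overvaluation of $y$.** Let $G=v(y)-Tv(y)$, which does not depend on $X$. Take $\theta=0$ for now. The target of a switch is $\phi$ under the usual action and $\phi+\sigma$ under the other. Solving the recursion for $f$ gives

$$f_t=\phi+\sigma\,\frac{\alpha(1-\alpha)^{t-1}}{1-(1-\alpha)^N},\qquad t=1,\dots,N, \tag{8}$$

with $0^0=1$. In particular, $\sigma f_t$ has a unique maximum, at $t=1$.

During the $N-1$ iterations before iteration $k$, the chain $p^k_n,\dots,p_1^k$ follows a fixed policy whose value at $p_j^k$ is $\gamma^{j-1}\phi$. Hence $|v_k(p_j^k)-\gamma^{j-1}\phi|\le\kappa^{N-1}$. At iteration $k$, a rollout from $z$ enters this chain and reaches its switch after $n$ steps. As $N\to\infty$, uniformly in $m\ge1$,

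$$(T^{\pi_k})^mv_k(z)=\gamma^n\big(\phi+\sigma\mathbf 1_{\{m>n\}}\big)+o(1). \tag{9}$$

A value that is constant in $k$ equals its target. Averaging (9) over $w$ thus gives $v(z)=\gamma^n(\phi+\sigma W_n)+o(1)$.

In Case A, $Tv(y)=\gamma f_1=\gamma(\phi+\alpha)+o(1)$, so $G=\gamma(W_1-\alpha)+o(1)$.

In Case B, $Tv(y)=\gamma v(z)$. Separating the rollout of length one and applying (9) to the others,

$$v(y)=(1-W_1)\gamma v(z)+\gamma^{n+1}\big(W_1\phi+\sigma W_{n+1}\big)+o(1).$$

So $G=\sigma\gamma^{n+1}(W_{n+1}-W_1W_n)+o(1)$.

In both cases $G\to\Gamma_0$. Fix $N$ so large that $\gamma^hG>1-\gamma$. By (8), we can fix $\tau\in(-1,0)$ strictly between $f_1$ and all the other $f_t$. By continuity, for all small $\theta>0$,

$$\gamma^hG>1-\gamma,\qquad \sigma f_1>\sigma\tau>\sigma f_t\quad(t=2,\dots,N), \tag{10}$$

with margins bounded away from zero.

**Step 3: the decision at $x$.** A plan of length $h-1$ from $x$ either waits throughout, or waits $h-1-j$ times and then walks to $y_j$. Therefore

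$$T^{h-1}v_k(x)-X=\max\Big\{0,\ \max_{1\le j\le h-1}\gamma^{h-1-j}\big(\gamma^jv(y_j)-X\big)\Big\}. \tag{11}$$

The $v(y_j)$ do not depend on $X$. So the right side is continuous in $X$, vanishes at $X=0$, and tends to infinity as $X\to-\infty$. Choose $X$ so that it equals

$$H=\frac{1+\theta^3\gamma^h\tau}{\gamma}\in(0,1/\gamma).$$

The score of *wait* is then $X+\gamma H$. The term $j=h-1$ of (11) gives $\gamma^{h-1}v(y)\le X+H$. So the score of *leave* is

$$\gamma^{h-1}Tv(y)=\gamma^{h-1}v(y)-\gamma^{h-1}G\le X+H-\gamma^{h-1}G .$$

By (10), $\gamma^{h-1}G>(1-\gamma)/\gamma>(1-\gamma)H$. Hence *wait* is strictly better.

**Step 4: the other decisions.** At the switch $p_1^i$, the score of *bad* is $-1+\gamma H=\theta^3\gamma^h\tau$. The score of *good* is

$$\theta^3\gamma^hv_k(p_1^{i-1})=\theta^3\gamma^hf_{k-i+1}.$$

By (10), the usual action is strictly better when $i\ne k$ in $\mathbb Z_N$, and strictly worse when $i=k$, as prescribed.

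For the remaining states we need two estimates. For $1\le t\le h-1$ and all $i,i',j$,

$$T^tv_k(p_j^i)\ge-\theta^2,\qquad \big|T^tv_k(p_j^i)-T^tv_k(p_j^{i'})\big|\le\theta^2. \tag{12}$$

For $j=1$, the depth-$t$ value of *bad* does not depend on $i$, and that of *good* is $\theta^3\gamma^tv_k(q_t^{i-1})\in[-\theta^3,0]$. Both estimates follow. For $j\ge2$,

$$T^tv_k(p_j^i)=\max\{-\theta^2,\ \gamma T^{t-1}v_k(p^i_{j-1})\},$$

which gives the first estimate. If $t=1$, this value lies in $[-\theta^2,0]$, which gives the second. If $t\ge2$, the second follows by induction on $j$.

By (12), the score of *next* is at least $-\gamma\theta^2$. This strictly exceeds the score $-\theta^2$ of *quit*.

Finally, the score of action $i$ at $z$ is

$$\gamma(1-\theta)\,T^{h-1}v_k(p_n^i)+\theta\gamma^h\sum_l\nu_i(l)f_{k-l}.$$

By (12), the first term varies with $i$ by at most $\theta^2$. The sum in the second term equals $f_{k-i+1}$ if $\sigma=1$, and equals $(\sum_{t=1}^Nf_t-f_{k-i+1})/(N-1)$ if $\sigma=-1$. By (10), in either case it is uniquely maximized at $i=k$, with a margin bounded away from zero. So action $k$ is strictly best once $\theta$ is small enough, whatever the value of $X$. ∎

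**Remark 3.** The usual initializations do not help. Adding a constant to $v_0$ changes none of the policies, and a sufficiently negative constant makes $(v_0,\pi_0)$ $h$-greedy consistent. Alternatively, shaping the rewards with potential $v_0$ (Ng, Harada and Russell 1999) turns the run into $v_k-v_0$, which starts at zero.

For $m$-step returns, the example is small and its loss is nearly the largest possible (see the proof in Appendix B).

**Corollary 6.** *Let $h\ge2$, $2\le m<\infty$, $\gamma^{h+m}>1-\gamma$ and $\zeta>0$. Then NC-$hm$-PI has a stable suboptimal cycle of period two on an MDP with $3h+2m-2$ states. At every iteration of this cycle,*

$$\|v^*-v^{\pi_k}\|\ge(1-\zeta)\frac{R_{\max}-R_{\min}}{1-\gamma}.$$

For $h=m=2$, eight states and $\gamma\ge0.73$ suffice. For $\gamma=0.97$, the discount used in the experiments of Efroni et al. (2019), the corollary covers all $h,m\ge2$ with $h+m\le115$.

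Cycling can occur even when their one-iteration coefficient $\gamma^m+\gamma^h$ is small. For $\gamma=0.999$ and $h=m=3000$, that coefficient is below $0.1$ and the corollary still applies. There is no contradiction: their bound assumes $h$-greedy consistency, which the naive update does not preserve.

Some restriction on the depth in Theorem 5 is unavoidable (see the proof in Appendix C).

**Proposition 7.** *If $\gamma^h<1-\gamma$, then Algorithm 1 converges to $v^*$ for every $w$ and $\alpha$.*

Let $L=1/(1-\gamma)$. For every fixed $(w,\alpha)$ outside the safe family, Theorem 5 and Proposition 7 show that the depths at which cycling is possible run from $2$ to $(1+o(1))L\ln L$ as $\gamma\to1$.

## 7 Backing Up the Search Values Can Destroy Convergence

The $h\lambda$-PI algorithm of Efroni et al. (2019) bootstraps from $T^{h-1}v$ instead of $v$. With a step size, it reads

$$\pi_k\in\mathcal G_h(v_k),\qquad v_{k+1}=(1-\alpha)v_k+\alpha T_\lambda^{\pi_k}T^{h-1}v_k. \tag{13}$$

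They proved convergence for $\alpha=1$. One might expect (13) to converge at least whenever the naive backup does. This is false.

**Theorem 8.** *Let $h=2$, $\alpha=\lambda=1-\eta$ and $\gamma=1-\eta/4$. For all small $\eta>0$, update (13) has a stable suboptimal cycle on an MDP with nine states. With the same parameters, Algorithm 1 converges on every MDP.*

*Proof.* The last statement follows from Theorem 3. For the first, consider the following MDP, with superscripts in $\mathbb Z_2$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $\bot$ | only one | $0$ | $\bot$ |
| $x$ | wait | $-5\eta/4$ | $x$ |
| | leave | $0$ | $y$ |
| $y$ | $i\in\mathbb Z_2$ | $1$ | $z^i$ |
| $z^i$ | pass | $0$ | $q^{i+1}$ |
| | pay | $-3/4$ | $x$ |
| $q^i$ | only one | $0$ | $p^i$ |
| $p^i$ | good | $1/4$ | $\bot$ or $q^{i+1}$, w.p. $1/2$ each |
| | bad | $0$ | $x$ |

Write $i=k\bmod2$ and $j=i+1$. Let $\pi_k$ play *wait* at $x$, action $i$ at $y$, *pass* at $z^i$, *pay* at $z^j$, *good* at $p^i$ and *bad* at $p^j$. These policies are suboptimal, since $v^{\pi_k}(x)=-5$ and $v^*(x)\ge0$.

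With these policies prescribed and $u_k=Tv_k$, equations (2) and (13) give

$$g_k=r^{\pi_k}+\gamma P^{\pi_k}(\eta u_k+\lambda g_k),\qquad v_{k+1}=\eta v_k+\lambda g_k. \tag{14}$$

The map $v_k\mapsto v_{k+1}$ is a contraction with factor $\eta+\lambda\beta\gamma$, which tends to $4/5$ as $\eta\to0$. The image of $0$ under this map stays bounded. To see this, write

$$g_k=\sum_{t\ge0}(\gamma\lambda P^{\pi_k})^t\big(r^{\pi_k}+\gamma\eta P^{\pi_k}u_k\big).$$

Every trajectory reaches $x$ or $\bot$ within four steps. All later terms are $O(\eta)$, and their total weight is $O(1/\eta)$.

So (14) has a unique 2-periodic solution, and it stays bounded as $\eta\to0$. This solution vanishes at $\bot$. By uniqueness, it is invariant under swapping the superscripts while shifting $k$ by one.

Consider any limit point as $\eta\to0$. In the limit, $v_{k+1}=g_k$, and $g_k=r^{\pi_k}+P^{\pi_k}g_k$ outside $x$. Writing $X=v(x)$, we get $v(y)=1+X$ and hence $u(x)=1+X$. At $x$, (14) gives

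$$g_k(x)=\frac{\eta\,(\gamma u_k(x)-5/4)}{1-\gamma\lambda},$$

whose limit is $X=\frac45u(x)-1$. Therefore $X=-1$ and the limit point is unique. Its values are as follows, with $g_k$ and $v_k$ taking the same value at each $p^l$ as at $q^l$.

| | $x$ | $y$ | $z^i$ | $z^j$ | $q^i$ | $q^j$ |
|---|---|---|---|---|---|---|
| $g_k$ | $-1$ | $0$ | $-1$ | $-7/4$ | $-1/4$ | $-1$ |
| $v_k$ | $-1$ | $0$ | $-7/4$ | $-1$ | $-1$ | $-1/4$ |
| $u_k$ | $0$ | $0$ | $-1/4$ | $-1$ | $-1$ | $-1/4$ |

The limiting scores of the prescribed action and of its alternative compare as follows:

$$p^i:\ \tfrac18>0,\qquad p^j:\ 0>-\tfrac14,\qquad z^i:\ -\tfrac14>-\tfrac34,\qquad z^j:\ -\tfrac34>-1,\qquad y:\ \tfrac34>0 .$$

So these five decisions are strictly greedy for small $\eta$.

The decision at $x$ requires a first-order comparison. For small $\eta>0$, both $v(y)$ and $u(y)$ are constant in $k$, and $v_{k+1}(z^i)>v_{k+1}(z^j)$. Hence (14) gives the exact identities

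$$\begin{aligned}v(y)&=g_k(y)=1+\gamma\big(\eta u_k(z^i)+\lambda g_k(z^i)\big),\\ u(y)&=1+\gamma v_{k+1}(z^i)=1+\gamma\big(\eta v_k(z^i)+\lambda g_k(z^i)\big).\end{aligned}$$

Thus $v(y)-u(y)=\frac32\eta+o(\eta)$. Since $u(x)=\gamma v(y)$, the score of *wait* minus that of *leave* is

$$-\tfrac54\eta+\gamma^2v(y)-\gamma u(y)=-\tfrac54\eta+\gamma\big(v(y)-u(y)\big)-\tfrac{\gamma\eta}4v(y)=\tfrac14\eta+o(\eta).$$

This is positive for small $\eta$. ∎

## 8 Relation to Existing Work

The closest work is Efroni et al. (2019). The two backups, the error model and the idea of propagating a consistency condition come from there. That paper identifies NC-$h\lambda$-PI and $h\lambda$-PI with TD-directed($\lambda$) and TDLeaf($\lambda$) of Baxter et al. (1999), and relates the empirical advantage of the latter to non-contraction. Theorem 3 shows that, in this idealized model, the advantage can concern speed and sensitivity to errors, but not convergence.

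Later analyses of these backups rely on long searches or long rollouts. Winnicki et al. (2021) treat linear function approximation, and give the naive variant an error bound that becomes small for large $m$. Winnicki and Srikant (2023) prove convergence of a sampled search-value backup under the condition

$$\gamma^{h-1}+2(1+\gamma^m)\frac{\gamma^{h-1}}{1-\gamma}<1 .$$

Proposition 7 is a simple argument of the same kind. Theorem 3, in contrast, has no condition on the depth or the discount.

Tabular counterexamples are known for PI variants that do not update all states equally and at once (Williams and Baird 1993; Chen 2026; Oliviers and Vinnicombe 2026). With synchronous updates and $h=1$, convergence holds for general returns (Thiery and Scherrer 2010), and for sampled $\lambda$-returns with vanishing step sizes (Tsitsiklis 2002). Our cycles are synchronous and exact, so their cause is the lookahead itself.

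The condition $\alpha\ge\lambda$ resembles the condition $\alpha\ge\kappa$ of Efroni et al. (2018b). Theirs characterizes monotone improvement when a *policy* is mixed with a $\kappa$-greedy one. Ours characterizes convergence when *values* are mixed. Finally, Daley, White and Machado (2024) favor averages of multi-step returns for their lower variance. The separation in Theorem 1 involves no sampling, and it singles out the geometric average among all others.

## 9 Summary and Future Work

We determined which returns and constant step sizes allow the values of a tree search to be discarded. For any depth $h\ge2$, they are the $\lambda$-returns with step size at least $\lambda$. We also showed that neither backup dominates the other. Search values repair $m$-step returns at step size one, but they can break $\lambda$-returns at smaller step sizes.

Several questions remain. We have not characterized the safe parameters of update (13). Our counterexamples use constant step sizes and do not cover vanishing ones. Lastly, Lemma 2 relies on the convexity of $T$, which fails for minimax search, so two-player games will need a different argument.

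## Appendix A: Proof of Corollary 4

By induction, $\|v_k\|\le\max\{\|v_0\|,\max|r|/(1-\gamma)\}$. With $\alpha_k=a_k/|\mathcal S|$, the update can be written as

$$v_{k+1}=(1-\alpha_k)v_k+\alpha_k(T^{\pi_k}v_k+\xi_k),$$

where $\xi_k$ is a bounded martingale difference.

Let $n_0=0$ and $n_{k+1}=(1-\alpha_k)n_k+\alpha_k\xi_k$. Such an average of bounded martingale differences tends to zero almost surely when $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ (Bertsekas and Tsitsiklis 1996, Chapter 4).

The sequence $v_k-n_k$ satisfies (5) with $\lambda=0$, $\epsilon_k=\gamma P^{\pi_k}n_k$ and $\delta_k=2\gamma^h\|n_k\|$. So Theorem 3 applies with $\epsilon=\delta=0$ on almost every sample path. ∎

## Appendix B: Proof of Corollary 6

Use Case B in the proof of Theorem 5, with $\alpha=1$, $n=m-1$ and $\sigma=-1$. Then $\Gamma_0=\gamma^m$ and $\phi=0$.

At $\theta=0$, an $m$-step rollout from any $p_j^i$ passes through its switch. One iteration of the usual action therefore sets the whole chain to zero. So (9) is exact already for $N=2$, and it gives $v(y)=0$ and $G=\gamma^m$. The number of states is $3+3(h-1)+2(m-1)=3h+2m-2$.

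Since $H>0$ and $v(y_j)\le0$, equation (11) forces $X<0$ and

$$\gamma^{h-1}v(y)-X\le H\le-X .$$

As $\theta\to0$, we have $v(y)\to0$ and $H\to1/\gamma$, so $X\to-1/\gamma$. The reward of *wait* tends to $-(1-\gamma)/\gamma$, and all other rewards tend to zero. Taking $R_{\min}$ and $R_{\max}$ to be the extreme rewards, $(R_{\max}-R_{\min})/(1-\gamma)\to1/\gamma$.

On the other hand, $v^{\pi_k}(x)=X\to-1/\gamma$. Leaving $x$ and never playing *bad* or *quit* earns zero, so $v^*(x)\ge0$. The claim follows for small $\theta$. ∎

## Appendix C: Proof of Proposition 7

Define $\underline e_k$ and $\overline e_k$ as in the proof of Theorem 3. As there, $\overline e_{k+1}\le(1-\alpha+\alpha\beta)\overline e_k$, so $\overline e_k\to0$. Since $\pi_k\in\mathcal G_h(v_k)$,

$$v^*-T^{\pi_k}v^*=(v^*-T^hv_k)+\gamma P^{\pi_k}(T^{h-1}v_k-v^*)\le\gamma^h(\underline e_k+\overline e_k).$$

Substitute this into

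$$v^*-(T^{\pi_k})^mv_k=\sum_{t<m}(\gamma P^{\pi_k})^t(v^*-T^{\pi_k}v^*)+(\gamma P^{\pi_k})^m(v^*-v_k)$$

and average over $w$. We obtain

$$\underline e_{k+1}\le(1-\alpha)\underline e_k+\alpha\Big(\beta\underline e_k+(1-\beta)\frac{\gamma^h}{1-\gamma}(\underline e_k+\overline e_k)\Big).$$

The total coefficient of $\underline e_k$ is below one when $\gamma^h<1-\gamma$. Hence $\underline e_k\to0$. ∎
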